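\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\tarm}{\tau_{\mathrm{arm}}}
\newcommand{\tcom}{\tau_{\mathrm{com}}}
\newcommand{\trum}{\bar\tau_{\mathrm{spr}}}
\newcommand{\dmal}{d_{\mathrm{mal}}}
\newcommand{\dhon}{d_{\mathrm{hon}}}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A Short Regret Analysis for Robust Multi-Agent Bandits\\ Over Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ honest agents who play the same $K$-armed bandit and exchange arm recommendations over a network that also contains malicious agents. Vial, Shakkottai, and Srikant gave a blocking rule under which agent $i$ has regret $O((\dmal(i)+K/n)\log(T)/\Delta)$, plus a term independent of $T$, whenever the honest agents are connected. Here $\dmal(i)$ counts the malicious neighbors of $i$ and $\Delta$ is the arm gap.

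We give a self-contained proof of their theorem in five short lemmas. The random burn-in phases are defined from independent variables drawn in advance, so the interaction of learning and blocking can be analyzed one sample path at a time. The logarithmic term comes from charging each evicted arm to the recommendation that displaced it. The proof covers the same algorithm under weaker conditions on its parameters, and it gives a slightly smaller bound.
\end{abstract}

\section{Introduction}

When many servers or users face the same bandit problem, they can divide the work of exploration and tell each other what they find. We consider the model of \cite{SGS19,CSGS20,NGR21,VSS21,VSS22}, in which agents communicate rarely and in pairs, and each message is the name of one arm. We first review the results that lead to the theorem we reprove.

\subsection{Cooperative multi-agent bandits}

In the algorithm of Chawla, Sankararaman, Ganesh, and Shakkottai \cite{CSGS20}, each agent is permanently responsible for about $K/n$ arms and tries others only on a neighbor's advice. The best arm eventually travels through the network like a rumor. From then on each agent faces a small bandit, so its regret is $O((K/n)\log(T)/\Delta)$ for large $T$.

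\subsection{Multi-agent bandits with malicious agents}

Vial, Shakkottai, and Srikant \cite{VSS21} showed that one malicious agent can cancel this gain. On the complete graph, they restored it by having agents temporarily block the senders of poor recommendations. In \cite{VSS22}, they showed that this rule can delay the best arm for a doubly exponential time on a line, and they proposed a more cautious rule. Their main theorem \cite[Theorem 2]{VSS22} gives, for the new rule, $m$ malicious agents, and any connected graph of honest agents,
\[
R_T^{(i)} = O\left(\Big(\frac Kn+\dmal(i)\Big)\frac{\log T}{\Delta}+\mathrm{poly}\Big(K,n,m,\frac1\Delta\Big)\right).
\]

\subsection{Objective and challenges}

Our aim is a short proof of the precise form of this bound, which is Theorem \ref{thmVSS} below. The only earlier proof we know is the original one \cite[Appendices D.1, E, and F]{VSS22}. It uses about forty auxiliary statements and refers to \cite[Lemma 4]{VSS21} for one further step.

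There are two difficulties. First, rewards determine blocks, blocks determine who is contacted, and contacts determine which rewards are seen. Second, malicious agents can keep changing the available arms forever, even after everyone knows the best one. For the latter, \cite{VSS22} splits regret into four parts using a tuned, horizon-dependent cutoff. It then bounds the tail of the phase at which blocking becomes reliable, treating small and large horizons separately.

\subsection{Our contributions}

\noindent{\bf Counting evictions:} We handle the second difficulty by one deterministic count (Lemma \ref{lemRegret}). A suboptimal arm costs at most about $4\alpha\log(t)/\Delta$, where $t$ is the last time it is available and $\alpha$ is the exploration parameter. Late in the process, only a malicious neighbor can push an arm out, and blocking makes the values of $\log t$ charged to one neighbor geometrically spaced. This count replaces the cutoff, the tail bound, the cases for the horizon, and the lemma from \cite{VSS21}.

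\smallskip\noindent{\bf Drawing the randomness in advance:} For the first difficulty, we give each agent a uniformly random \emph{first choice} of neighbor in each phase, which it contacts unless that neighbor is blocked. We then estimate probabilities only for the i.i.d.\ rewards and the i.i.d.\ contact variables. There is no conditioning on the state of the algorithm and no union bound over sets of available arms. One inequality (Lemma \ref{lemUCB}(a)) shows both that most played arms are good and that rarely played arms are bad.

\smallskip\noindent{\bf Regret bound:} The resulting Theorem \ref{thmMain} implies \cite[Theorem 2]{VSS22}. It also contains the sharper bound for agents without malicious neighbors, which is proved separately in \cite[Corollary 2]{VSS22}.

\subsection{Other related work}

The algorithm and the reason it works are due to \cite{VSS22}. In particular, Section \ref{secGossip} follows the plan of \cite[Section 7]{VSS22} and uses its central observation: a neighbor who recently received your estimate can lose at most $K$ small increments of quality before recommending an arm back to you. The comparison with a rumor process goes back to \cite{CSGS20}, and the geometric spacing of bad recommendations to \cite{VSS21}. Our UCB estimates are variants of those in \cite{ACF02,BMS11}. Arguing deterministically after the last failure of a confidence bound is also a known device; see \cite[Chapter 10]{LS20} and, for cooperative gossip, \cite{NGR21}. First choices are an instance of rejection sampling, and a related two-case sampling scheme is used for the rumor coupling in \cite{VSS22}.

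Other models with unreliable participants include non-stochastic rewards \cite{AK08}, Byzantine reports of reward statistics \cite{ZKVL23}, and corrupted observations \cite{GWZH24}. Those papers analyze different algorithms.

\subsection{Organization}

Sections \ref{secPrelim} and \ref{secAlg} define the model and the algorithm, and Section \ref{secResult} states the bound. Sections \ref{secGossip} and \ref{secRegret} contain the whole proof. Section \ref{secConc} concludes.

\section{Preliminaries}\label{secPrelim}

\noindent{\bf Communication network:} The agents are the vertices of an undirected graph on $[n+m]$. Those in $[n]$ are \emph{honest} and the rest are \emph{malicious}. An honest agent $i$ has $d(i)$ neighbors, of which $\dhon(i)$ are honest and $\dmal(i)$ are malicious. Let $\bar d=\max_{i\in[n]}d(i)$. As is implicit in \cite{VSS22}, $n\ge2$.

\begin{ass}\label{assGraph}
The subgraph induced by the honest agents is connected.
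\end{ass}

\noindent{\bf Multi-armed bandit:} Arm $k\in[K]$ has reward distribution $\nu_k$, mean $\mu_k$, and gap $\Delta_k=\mu_1-\mu_k$. We use the standard representation \cite[Section 4.6]{LS20} in which the $s$-th pull of $k$ by $i$ returns the $s$-th term of an i.i.d.\ sequence with law $\nu_k$. These sequences are independent, and $\hat\mu^{(i)}_{k,s}$ is the average of the first $s$ terms.

\begin{ass}\label{assReward}
Rewards lie in $[0,1]$, and $\mu_1>\mu_2\ge\dots\ge\mu_K$.
\end{ass}

We use Hoeffding's inequality \cite{H63} in the form $\P(|\hat\mu^{(i)}_{k,s}-\mu_k|>u)\le 2e^{-2su^2}$ for $u\ge0$.

\smallskip\noindent{\bf Objective:} If $i$ pulls arm $I_t^{(i)}$ at time $t$, its regret is $R_T^{(i)}=\E\sum_{t=1}^T\Delta_{I_t^{(i)}}$. Put $\Delta_k=1$ for $k>K$ and
\[
D(q)=\sum_{k=2}^{q+1}\frac1{\Delta_k}.
\]
The sum of $1/\Delta_k$ over any $q$ or fewer suboptimal arms is at most $D(q)$.

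\section{Algorithm}\label{secAlg}

The algorithm of \cite{VSS22} has parameters $\alpha,\beta,\eta,\rho_1,\rho_2$. Below, a \emph{constant} depends only on these five numbers, and $\lesssim$ and $O(\cdot)$ hide constant factors.

Each honest agent has a fixed set of $S\le K-2$ \emph{sticky} arms. Let
\[
A_j=\ceil{j^\beta},\qquad \theta_j=(j/3)^{\rho_1},\qquad \kappa_j=j^{\rho_2}/(K^2S).
\]
Phase $j\ge1$ consists of the times $A_{j-1}<t\le A_j$. In this phase, the \emph{active set} $S_j^{(i)}$ consists of the sticky arms of $i$ and two other arms, initially arbitrary. Let $T_k^{(i)}(t)$ count the pulls of $k$ by $i$ up to time $t$. We drop the superscript when the agent is clear. In phase $j$, each honest agent does the following.
\begin{enumerate}
\item {\bf Play.} At each time $t$, pull an active arm $k$ with the largest UCB index $\hat\mu_{k,s}+\sqrt{\alpha\log(t)/s}$, where $s=T_k(t-1)$. The index is $+\infty$ if $s=0$.
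\item {\bf Estimate.} Call an arm a \emph{leader} of phase $j$ if no arm was pulled more often during the phase. Choose a leader $B_j$.
\item {\bf Block.} If neighbor $H_{j-1}$ recommended arm $O_{j-1}$ in the previous phase and
\begin{equation}\label{eqBlock}
T_{O_{j-1}}(A_j)\le\kappa_j\qquad\text{and}\qquad B_j=B_{j-1}=\dots=B_{\floor{\theta_j}},
\end{equation}
then block $H_{j-1}$ in phases $j,\dots,\ceil{j^\eta}$.
\item {\bf Call.} Call a uniformly random unblocked neighbor $H_j$ and receive an arm $O_j$. An honest neighbor $i'$ answers $B_j^{(i')}$. A malicious neighbor answers in an arbitrary measurable way.
\item {\bf Update.} If $O_j\in S_j$, keep the active set. Otherwise, add $O_j$ and \emph{evict} whichever of the two non-sticky arms was pulled less often during the phase.
\end{enumerate}
Ties are broken arbitrarily, the term $B_0$ in \eqref{eqBlock} is ignored, and an agent who is blocking all its neighbors skips the last two steps. Note that $O_j\in S_{j+1}$. Also, some leader of phase $j$ belongs to $S_{j+1}$: if a leader is evicted, the other non-sticky arm is a leader too.

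\begin{ass}\label{assSticky}
Arm $1$ is sticky for some honest agent $i^\star$.
\end{ass}

In particular, $S\ge1$ and $K\ge3$.

\section{Regret bound}\label{secResult}

The bound involves a rumor process, which we define first.

\subsection{Noisy rumor process}

\begin{defn}[\cite{VSS22}]\label{defRumor}
Let $\Upsilon=\min_{i\in[n]}\dhon(i)/d(i)$. For $i\in[n]$ and $j\ge1$, let $\bar Y_j^{(i)}$ be $\mathrm{Bernoulli}(\Upsilon)$ and let $\bar H_j^{(i)}$ be a uniform honest neighbor of $i$, all independently. At first only $i^\star$ is informed. Agent $i$ becomes informed in round $j$ if $\bar Y_j^{(i)}=1$ and $\bar H_j^{(i)}$ was informed before that round. Let $\trum$ be the number of rounds needed to inform all honest agents.
\end{defn}

Until everyone is informed, each round informs someone new with probability at least $\Upsilon/\bar d$, by Assumption \ref{assGraph}. So $\trum$ is dominated by a sum of $n-1$ geometric variables, and $\E[A_{2\trum}]\lesssim(n\bar d/\Upsilon)^\beta$.

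\subsection{Main result}

\begin{thm}[{\cite[Theorem 2]{VSS22}}]\label{thmVSS}
Suppose Assumptions \ref{assGraph}--\ref{assSticky} hold and
\[
\beta,\eta>1,\quad 0<\rho_1\le\frac1\eta,\quad \alpha>\frac32+\frac1{2\beta}+\frac1{2\rho_1^2},\quad \frac1{2\alpha-3}<\rho_2<\rho_1(\beta-1).
\]
For every $T\in\N$ and every honest $i$, with $d=\dmal(i)$,
\[
R_T^{(i)}\le4\alpha\log(T)\min\left\{\frac{2\eta-1}{\eta-1}\sum_{k=2}^{d+3}\frac1{\Delta_k}+\sum_{k=d+4}^{S+d+4}\frac1{\Delta_k},\ \sum_{k=2}^K\frac1{\Delta_k}\right\}+2\E[A_{2\trum}]+C_\star .
\]
The term $C_\star$ does not depend on $T$. Up to constants and logarithmic factors in $K,n,m,\Delta_2^{-1}$, it is at most
\[
\max\left\{d/\Delta_2,\ (K/\Delta_2)^2,\ S^{\beta/(\rho_1^2(\beta-1))},\ (S/\Delta_2^2)^{\beta/(\beta-1)},\ \bar d^{\,\beta/\rho_1},\ nK^2S\right\}.
\]
\end{thm}

Our argument gives it in the following form.

\begin{thm}\label{thmMain}
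Suppose Assumptions \ref{assGraph}--\ref{assSticky} hold and
\begin{equation}\label{eqParam}
\beta,\eta>1,\quad 0<\rho_1\le\frac1\eta,\quad \alpha>1+\frac{\eta}{2\rho_1},\quad 0<\rho_2<\rho_1(\beta-1).
\end{equation}
For every $T\in\N$ and every honest $i$, with $d=\dmal(i)$,
\[
R_T^{(i)}\le4\alpha\,\Gamma_i\log T+2\E[A_{2\trum}]+O\Big(\frac K{\Delta_2}\log\frac K{\Delta_2}+Q\Big),
\]
where
\begin{align*}
\Gamma_i&=\min\Big\{D(S+d+1)+\frac{D(d)}{\eta-1},\ D(K-1)\Big\},\\
Q&=S^{\beta\eta/(\rho_1(\beta-1))}+nK+\big(\bar d\log(n+m)\big)^{\beta\eta}+\Big(\frac S{\Delta_2^2}\log\frac K{\Delta_2}\Big)^{\beta/(\beta-1)}.
\end{align*}
\end{thm}

\begin{rem}\label{remImplies}
Theorem \ref{thmMain} implies Theorem \ref{thmVSS}. Since $\eta\le1/\rho_1$, the hypotheses of Theorem \ref{thmVSS} imply \eqref{eqParam}, and each additive term above is within the bound stated for $C_\star$. The first entry of the minimum in Theorem \ref{thmVSS} equals $D(S+d+3)+\frac{\eta}{\eta-1}D(d+2)$ and the second equals $D(K-1)$, so that minimum is at least $\Gamma_i$.
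\end{rem}

\begin{rem}
If $d=0$, then $\Gamma_i=\sum_{k=2}^{S+2}\Delta_k^{-1}$, which is the coefficient in \cite[Corollary 2]{VSS22}.
\end{rem}

The proof uses a random phase $\tau$ from which the confidence bounds hold and every honest estimate is arm $1$. Section \ref{secGossip} bounds $\E[A_\tau]$, and Section \ref{secRegret} bounds the regret on each sample path in terms of $A_\tau$. The hypotheses of Theorem \ref{thmMain} are in force throughout.

\section{Spreading the best arm}\label{secGossip}

We proceed in four steps. The first two define burn-in phases, one from the rewards and one from the first choices. The third shows that honest agents then stop blocking each other. The fourth compares the best arm with the rumor.

\subsection{Comparing active arms}

By \eqref{eqParam}, we can fix a constant $\eps\in(0,1)$ with $2\alpha(1-\eps)^2>2+\eta/\rho_1$. Call time $t$ \emph{good} if
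\[
|\hat\mu^{(i)}_{k,s}-\mu_k|\le(1-\eps)\sqrt{\alpha\log(t)/s}\qquad\text{for all } i\in[n],\ k\in[K],\ s\in[t],
\]
and \emph{bad} otherwise. Let $\tarm$ be the least $j$ such that $j^{\beta-1}\ge8S$ and all times $t>A_{j-1}$ are good. Note that $\tarm\ge2$. Put $\delta_j=\sqrt{48\alpha\beta S\log(j)/j^{\beta-1}}$.

\begin{lem}\label{lemUCB}
We have $\E[\tarm^{\beta\eta/\rho_1}]\lesssim S^{\beta\eta/(\rho_1(\beta-1))}+nK$. Moreover, for every honest agent, phase $j\ge\tarm$, and arm $k\in S_j$:
\begin{itemize}
\item[(a)] $T_k(A_j)\ge1$, and every leader $b$ of phase $j$ satisfies $\mu_b-\mu_k\ge\eps/\sqrt{T_k(A_j)}-\delta_j$.
\item[(b)] If $1\in S_j$ and $k\ne1$ is pulled at a time $t$ in phase $j$, then $T_k(t)\le1+4\alpha\log(t)/\Delta_k^2$.
\end{itemize}
\end{lem}

\begin{proof}
Let $p=\eta/\rho_1$. If $\tarm>\ceil{(8S)^{1/(\beta-1)}}$, then phase $\tarm-1$ contains a bad time $t>(\tarm-2)^\beta\ge(\tarm/3)^\beta$. Hence
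\[
\tarm^{\beta p}\lesssim S^{\beta p/(\beta-1)}+\sum_{t\text{ bad}}t^p .
\]
By Hoeffding's inequality, the sum has expectation at most $2nK\sum_t t^{p+1-2\alpha(1-\eps)^2}\lesssim nK$.

Now suppose arm $u$ is pulled at a good time $t$ while arm $v$ is active, and $T_u(t-1)\ge1$. The index of $v$ is at most that of $u$, which is finite. So $T_v(t-1)\ge1$ and
\begin{equation}\label{eqIndex}
\mu_v+\eps\sqrt{\frac{\alpha\log t}{T_v(t-1)}}\le\mu_u+2\sqrt{\frac{\alpha\log t}{T_u(t-1)}} .
\end{equation}
Taking $(u,v)=(k,1)$ gives (b), which is trivial if $T_k(t-1)=0$.

For (a), take $(u,v)=(b,k)$ and let $t$ be the time of the last pull of $b$ in phase $j$. The phase has length at least $j^\beta-(j-1)^\beta-1\ge j^{\beta-1}-1$, and $S+2\le3S$ arms are active. Since $j^{\beta-1}\ge8S$,
\[
T_b(t-1)\ge\frac{j^{\beta-1}-1}{3S}-1\ge\frac{j^{\beta-1}}{6S}.
\]
Also $1\le\alpha\log t\le2\alpha\beta\log j$, because $\alpha>3/2$ and $2\le t\le2j^\beta\le j^{2\beta}$. Substituting these bounds and $T_k(t-1)\le T_k(A_j)$ into \eqref{eqIndex} gives (a).
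\end{proof}

\subsection{Calling every neighbor}

For each honest $i$ and each phase $j$, draw a uniformly random neighbor $F_j^{(i)}$, independently of one another and of the rewards. Agent $i$ calls this \emph{first choice} if it is not blocked. Otherwise, it calls a freshly sampled uniform unblocked neighbor. By symmetry the call is uniform among the unblocked neighbors, so this implements the algorithm.

Let $\tcom$ be the least $j\ge3$ with the following property: for every $\ell\ge j$ and every ordered pair $(i,i')$ of adjacent honest agents, $F_h^{(i')}=i$ for some $h\in[\ell/3+1,\ell-2]$.

\begin{lem}\label{lemCall}
We have $\E[\tcom^{\beta\eta}]\lesssim(\bar d\log(n+m))^{\beta\eta}$. Moreover, if $\ell\ge\tcom$, every honest agent $i'$ calls every honest neighbor $i$ in some phase $r\in[\floor{\theta_\ell},\ell-2]$.
\end{lem}

\begin{proof}
The interval $[\ell/3+1,\ell-2]$ contains at least $2\ell/3-3$ integers, so for $j\ge3$,
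\[
\P(\tcom>j)\le\sum_{\ell\ge j}n^2e^{-(2\ell/3-3)/\bar d}\le3e^3n^2\bar d\,e^{-2j/(3\bar d)}.
\]
Thus $\tcom$ is stochastically dominated by $3+\frac32\bar d\,(\log(3e^3n^2\bar d)+Z)$, where $Z$ is a standard exponential variable. This gives the moment bound.

For the second claim, choose $h\in[\ell/3+1,\ell-2]$ with $F_h^{(i')}=i$. If $i'$ is not blocking $i$ in phase $h$, take $r=h$. Otherwise, the block arose from a call to $i$ in a phase $r<h$ with $\ceil{(r+1)^\eta}\ge h$. Then $r+1>(\ell/3)^{1/\eta}\ge\theta_\ell$, so $r\ge\floor{\theta_\ell}$.
\end{proof}

\subsection{Ruling out blocks between honest agents}

\begin{lem}\label{lemBlock}
There is a constant $C_0$ such that no honest agent imposes a block on an honest neighbor in any phase $\ell\ge L:=\max\{C_0,\ \tcom,\ 3\tarm^{1/\rho_1}\}$.
\end{lem}

\begin{proof}
Suppose $i$ imposes a block on an honest $i'$ in phase $\ell\ge L$. Let $b=B_\ell^{(i)}$, and let $k=B_{\ell-1}^{(i')}$ be the recommendation that caused the block. Note that $\floor{\theta_\ell}\ge\tarm$, and put $\delta=\max\{\delta_j:\floor{\theta_\ell}\le j\le\ell\}$. Lemma \ref{lemUCB}(a) and the first condition in \eqref{eqBlock} give
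\[
\mu_b-\mu_k\ge\eps/\sqrt{\kappa_\ell}-\delta .
\]

By Lemma \ref{lemCall}, $i'$ called $i$ in a phase $r\in[\floor{\theta_\ell},\ell-2]$. By the second condition in \eqref{eqBlock}, the answer was $b$. Consider the walk on arms
\[
b=k_r,\ k_{r+1},\ \dots,\ k_{\ell-1}=k,
\]
where for $r<j<\ell-1$, $k_j$ is a leader of $i'$ in phase $j$ that stays active in phase $j+1$. For each $r<j\le\ell-1$, arm $k_{j-1}$ is active for $i'$ in phase $j$ and $k_j$ is a leader. So each step lowers the mean by at most $\delta$, by Lemma \ref{lemUCB}(a). Erasing loops leaves at most $K-1$ of these steps, whence
\[
\mu_b-\mu_k\le(K-1)\delta .
\]

Together the two bounds give $\eps/\sqrt{\kappa_\ell}\le K\delta$. Squaring,
\[
\eps^2K^2S\,\ell^{-\rho_2}\le K^2\delta^2\lesssim K^2S\,\ell^{-\rho_1(\beta-1)}\log\ell .
\]
The factor $K^2S$ cancels. As $\rho_2<\rho_1(\beta-1)$, this is impossible for $\ell\ge C_0$ if $C_0$ is a large enough constant.
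\end{proof}

\subsection{Following the rumor}

Let $\tau$ be the least phase with $\tau\ge\tarm$ and $B_j^{(i)}=1$ for all honest $i$ and all $j\ge\tau$.

\begin{lem}\label{lemSpread}
$\E[A_\tau]\le\E[A_{2\trum}]+O(Q)$. In particular, $\tau$ is finite almost surely.
\end{lem}

\begin{proof}
Let $j_\Delta$ be the least phase such that $\delta_j<\Delta_2$ for all $j\ge j_\Delta$. Since $y/\log y>z$ whenever $z\ge e$ and $y\ge2z\log z$, taking $y=j^{\beta-1}$ shows that $j_\Delta^{\beta-1}\lesssim(S/\Delta_2^2)\log(K/\Delta_2)$. Put $J=\max\{\ceil{L^\eta}+1,j_\Delta\}\ge\tarm$. Lemmas \ref{lemUCB} and \ref{lemCall} give
\[
\E[A_{2J}]\lesssim\E[\tarm^{\beta\eta/\rho_1}]+\E[\tcom^{\beta\eta}]+j_\Delta^\beta\lesssim Q .
\]
Two facts hold from phase $J$ on. By Lemma \ref{lemBlock}, all blocks between honest agents have expired, so an honest first choice is always called. By Lemma \ref{lemUCB}(a), an agent with arm $1$ active has it as its only leader, and hence recommends it and keeps it forever.

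We may generate each $F_j^{(i)}$ jointly with $(\bar Y_j^{(i)},\bar H_j^{(i)})$ so that $F_j^{(i)}=\bar H_j^{(i)}$ whenever $\bar Y_j^{(i)}=1$. Indeed, this requirement gives each honest neighbor probability $\Upsilon/\dhon(i)\le1/d(i)$, and the remaining probability is assigned on the event $\bar Y_j^{(i)}=0$.

Fix $j\ge1$ and run the rumor process with the variables of phases $j,j+1,\dots$ in rounds $1,2,\dots$. Suppose $J\le j$. We claim that every agent informed after $h$ rounds has arm $1$ active from phase $j+h$ on. For $h=0$ this is Assumption \ref{assSticky}. An agent newly informed in round $h$ calls a previously informed agent in phase $j+h-1$ and, by induction, receives arm $1$. This proves the claim. So $\tau\le2j$ if $J\le j$ and $j$ rounds inform everyone. The shifted rumor process has the same law as the original, and a union bound gives
\[
\P(\tau>2j)\le\P(J>j)+\P(\trum>j).
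\]
This also holds for $j=0$. Multiplying by $A_{2j+2}-A_{2j}$ and summing over $j\ge0$, we obtain
\[
\E[A_\tau]\le\E[A_{2\ceil{\tau/2}}]\le\E[A_{2J}]+\E[A_{2\trum}].\qedhere
\]
\end{proof}

\section{Counting evictions}\label{secRegret}

The rest of the proof is deterministic.

\begin{lem}\label{lemRegret}
On every sample path with $\tau<\infty$, for every honest $i$ and every $T\in\N$,
\[
\sum_{t=1}^T\Delta_{I_t^{(i)}}\le4\alpha\,\Gamma_i\log T+2A_\tau+O\Big(\frac K{\Delta_2}\log\frac K{\Delta_2}\Big).
\]
\end{lem}

\begin{proof}
We may assume $T>A_\tau$. Write $d=\dmal(i)$. Arm $1$ is active from phase $\tau$ on, so Lemma \ref{lemUCB}(b) shows that for $k\ne1$ and $t\ge1$,
\begin{equation}\label{eqPulls}
\#\{\text{pulls of $k$ at times in }(A_\tau,t]\}\le1+4\alpha\log(t)/\Delta_k^2 .
\end{equation}

\smallskip\noindent{\bf Step 1: Late evictions cause blocks.} Let $x=KA_\tau/\Delta_2\ge3$ and $M=\ceil{x^C}$, where $C$ is a large constant. For $j\ge M$ and $k\ne1$, \eqref{eqPulls} gives
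\[
K^2S\,T_k(A_j)\le K^3\big(A_\tau+1+4\alpha\log(A_j)/\Delta_2^2\big)\lesssim x^3\log j\le j^{3/C}\log j,
\]
with an implied constant independent of $C$. Also $j\ge3^C$ and $\theta_j\ge x^{(C-1)\rho_1}$. We can therefore fix $C$ so that $T_k(A_j)\le\kappa_j$ and $\theta_j\ge\tau$ for all $j\ge M$ and $k\ne1$.

Suppose an arm is evicted in phase $j\ge M$. The recommendation $O_j$ was not active, so $O_j\ne1$ and its sender is malicious. Both conditions in \eqref{eqBlock} hold in phase $j+1$. Hence $i$ does not call that sender again until after phase $j^\eta$.

\smallskip\noindent{\bf Step 2: Weighting the arms.} For $k\ne1$, let $t_k$ be the last time $t\le T$ at which $k$ is active, or $t_k=1$ if there is none. Define a weight $w_k$ as follows.
\begin{itemize}
\item If $t_k=T$, put $w_k=1$. There are $S+1$ such arms.
\item If $t_k<T$ and $t_k\le A_M$, put $w_k=0$.
\item Otherwise $t_k=A_j<T$ for some $j>M$, and $k$ was evicted in phase $j$. Its \emph{level} is the integer $l\ge0$ with $T^{\eta^{-l-1}}<j^\beta\le T^{\eta^{-l}}$. Put $w_k=\eta^{-l}$.
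\end{itemize}
In every case $t_k\le A_MT^{w_k}$, using $A_j\le2j^\beta$ in the last one.

Each phase has at most one eviction. By Step 1, two evictions caused by the same neighbor in phases $M\le j<j'$ satisfy $j'>j^\eta$, so they have different levels. Thus each level contains at most $d$ arms, and
\[
\sum_{k=2}^K\frac{w_k}{\Delta_k}\le D(S+1+d)+\sum_{l\ge1}\eta^{-l}D(d)=D(S+d+1)+\frac{D(d)}{\eta-1}.
\]
As $w_k\le1$, the sum is also at most $D(K-1)$. It is therefore at most $\Gamma_i$.

\smallskip\noindent{\bf Step 3: Summing.} Each time up to $A_\tau$ costs at most $1$. Applying \eqref{eqPulls} with $t=t_k$,
\[
\sum_{t=1}^T\Delta_{I_t}\le A_\tau+K+4\alpha\sum_{k=2}^K\frac{\log t_k}{\Delta_k}
\le A_\tau+K+4\alpha\,\Gamma_i\log T+\frac{4\alpha K}{\Delta_2}\log A_M .
\]
Since $\log A_M\lesssim\log x$, the last term is at most $a\log x$, where $a=C'K/\Delta_2$ for a constant $C'\ge1$. Finally,
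\[
a\log x=a\log\frac{A_\tau}a+a\log\frac{aK}{\Delta_2}\le A_\tau+O\Big(\frac K{\Delta_2}\log\frac K{\Delta_2}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thmVSS} and \ref{thmMain}]
Take expectations in Lemma \ref{lemRegret} and apply Lemma \ref{lemSpread}. This gives Theorem \ref{thmMain}, and Theorem \ref{thmVSS} follows by Remark \ref{remImplies}.
\end{proof}

\section{Conclusion}\label{secConc}

We reproved the regret bound of \cite{VSS22} from two estimates for independent random variables and a comparison with the rumor process. The remaining arguments hold on each sample path. It would be interesting to know whether the term $D(d)/(\eta-1)$, which accounts for repeated attacks by the same neighbors, is of the right size for this algorithm.

\end{document}
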